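# Bandits with Expert Advice: Stochastic Lower Bounds and the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits with advice from $N$ experts over $T$ rounds. The minimax regret is known to be of order $\sqrt{KT\log(N/K)}$, but the matching lower bound uses an adversary that reacts to the learner. For oblivious adversaries and for i.i.d. contextual bandits, the best known lower bound is $\sqrt{KT\log N/\log K}$. We close this gap whenever $N\ge K(\log K)^{1+\gamma}$ for a fixed $\gamma>0$, and reduce it to $O(\sqrt{\log\log K})$ otherwise. Our instance is i.i.d. and realizable, and its context distribution is known to the learner. We also determine the leading constant. If $N/K$ grows faster than every power of $\log K$ and $T\gg K\log(N/K)$, the minimax regret is $(1+o(1))\sqrt{(K-1)T\log(N/K)/2}$ in stochastic, oblivious and adaptive environments alike. The matching algorithm uses the Bose–Einstein entropy as its regularizer.

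## 1 Introduction

The bandit problem with expert advice [1] is the standard model for learning to act from side information and partial feedback. In each of $T$ rounds, $N$ experts each recommend one of $K$ arms. The learner pulls one arm, observes only its loss, and competes with the best expert. When the experts are policies applied to a context, this is the contextual bandit problem with a finite policy class.

The EXP4 algorithm has regret $O(\sqrt{KT\log N})$ [1], which Kale [2] improved to $O(\sqrt{KT\log(eN/K)})$. For a long time the best lower bound was $\Omega(\sqrt{KT\log N/\log K})$ [3, 4]. Chase, Ito and Mehalel [5] recently matched Kale's bound with an *adaptive* adversary, whose advice depends on the arms pulled so far.

This leaves open the settings in which contextual bandits are most often studied, where the data are i.i.d. or fixed in advance. With $N=K^{10}$ policies, for example, the lower bound of [3, 4] is of order $\sqrt{KT}$, the same as with no contexts at all. The leading constant is also undetermined, whereas under full information the asymptotic value $\sqrt{T\log N/2}$ is classical [6]. We therefore ask:

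*Is stochastic advice as hard as adaptive advice? What is the exact minimax regret?*

We answer the first question with an i.i.d. instance in which all experts recommend uniformly random arms, and the arm of one hidden expert is slightly better. This instance forces regret of order $\sqrt{KT\log(N/(K\log K))}$. The bound matches the adaptive rate except in the narrow range $N\le K(\log K)^{1+o(1)}$.

For the second question, we give an algorithm that matches the leading constant of this lower bound. Its regularizer behaves like the negative entropy on weights below roughly $1/K$ and is flatter above that level. This replaces $\log N$ by $\log(N/K)$ at a vanishing cost in stability.

**Once $N/K$ is super-polylogarithmic in $K$, a realizable i.i.d. problem is asymptotically as hard as any adaptive adversary, including the constant.**

### 1.1 Contributions

- We prove a lower bound of order $\min\{T,\sqrt{KT\log(2+N/(K\log K))}\}$ for realizable i.i.d. problems, for all $N\ge K\ge2$ and $T\ge 1$ (Theorem 3.1). For $N\ge K^2$ and $T\ge K\log N$, this improves [3, 4] by a factor of order $\sqrt{\log K}$ and is tight.
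- We give an algorithm with regret at most $\sqrt{(K-1)T(H+\log H+8)/2}$, where $H=\log(eN/K)$, against adaptive adversaries (Theorem 4.2).
- We identify the minimax regret as $(1+o(1))\sqrt{(K-1)T\log(N/K)/2}$, where $K$ may grow with $N$ (Theorem 4.4).

**Technical contributions:** The lower bound treats the advice as a list-decodable code. It stops the likelihood ratio of each expert when the learner starts to agree with that expert more often than chance. The upper bound centers the loss estimates at a point that depends on the sampling probability, which gives the exact stability constant without forced exploration.

### 1.2 Related works

**Lower bounds with expert advice** were obtained by Agarwal et al. [3] and Seldin and Lugosi [4], who combine about $\log N/\log K$ independent $K$-armed problems. Cesa-Bianchi et al. [7] and Ito [8] proved $\Omega(\sqrt{KT\log(N/K)})$ for restricted learners that commit to an expert before seeing the advice. The closest work is [5], which removes this restriction by making the adversary adaptive. To our knowledge, [3, 4] give the best earlier bounds for unrestricted learners in non-adaptive environments.

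**Stochastic and realizable contextual bandits** admit oracle-efficient algorithms with regret $\tilde O(\sqrt{KT\log N})$ [9]. In the realizable case, SquareCB attains $O(\sqrt{KT\log N})$ [10]. Theorem 3.1 shows that this rate is optimal for $N\ge K^2$.

**Sharp constants** for full information come from random experts [6], as in our construction. For bandits, our algorithm builds on the potentials of Audibert and Bubeck [11], the shifted estimates of Zimmert and Lattimore [12], and optimistic updates [13]. The use of Pinsker's inequality in Appendix B follows the information-ratio argument of Russo and Van Roy [14].

**Coding and testing arguments** supply the tools for our lower bound: list decoding of random codes [15], Arimoto's strong converse [16], and truncating a change of measure by a sample count, as in Lai and Robbins [17].

## 2 Preliminaries

### 2.1 Problem setting

Throughout, $N\ge K\ge2$ and logarithms are natural. In round $t$, the environment chooses advice $\xi_t\in[K]^N$ and losses $\ell_t\in[0,1]^K$. The learner sees $\xi_t$, pulls an arm $A_t$, and observes $\ell_t(A_t)$. Its **regret** is the usual pseudo-regret
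$$
R_T=\max_{i\in[N]}\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\xi_t(i))\big).
$$

We consider four kinds of environment.

- An **adaptive** environment chooses $(\xi_t,\ell_t)$ using the first $t-1$ rounds.
- An **oblivious** environment fixes the whole sequence in advance.
- An **i.i.d.** environment draws the pairs $(\xi_t,\ell_t)$ independently from one distribution.
- A **realizable** environment is an i.i.d. contextual problem with a known context distribution and $N$ known candidate mean-loss functions, one of which is correct. The experts are the greedy policies of the candidates.

The corresponding minimax regrets satisfy
$$
\mathcal R^{\rm real}\le\mathcal R^{\rm iid}\le\mathcal R^{\rm obl}\le\mathcal R^{\rm ad},\tag{1}
$$
where $\mathcal R^{\rm real}$ is taken for the worst context distribution and candidate class.

Our results also cover experts that recommend distributions over arms. The learner can sample one arm from each recommendation, which preserves every expert's expected loss.

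### 2.2 Notation and a classical bound

We write $\Delta_N$ for the probability simplex and $D_\Psi(p,p')=\Psi(p)-\Psi(p')-\langle\nabla\Psi(p'),p-p'\rangle$ for the Bregman divergence.

For small parameter values we use the construction behind [1, Theorem 5.1]. For every $K\ge2$ and $T\ge1$, there are $K$ i.i.d. Bernoulli bandit problems, each with a different best arm, such that every learner has regret $\Omega(\min\{T,\sqrt{KT}\})$ on one of them. Taking these as the candidates gives, for an absolute constant $c_0>0$,
$$
\mathcal R^{\rm real}\ge c_0\min\{T,\sqrt{KT}\}.\tag{2}
$$

## 3 Hardness of stochastic advice

Our first result shows that the division by $\log K$ in the earlier lower bounds can be removed.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $N\ge K\ge2$ and $T\ge1$,*
$$
\mathcal R^{\rm real}\ge c\min\left\{T,\sqrt{KT\log\Big(2+\frac{N}{K\log K}\Big)}\right\}.
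$$

If $N\ge K(\log K)^{1+\gamma}$, then $N/(K\log K)\ge(N/K)^{\gamma/(1+\gamma)}$. By [2], or by Theorem 4.2 below, all four quantities in (1) are then $\Theta_\gamma(\min\{T,\sqrt{KT\log(eN/K)}\})$.

**The instance.** Fix $\varepsilon\in(0,1/4]$. In environment $\mathbb P_i$, for $i\in[N]$, the losses are conditionally independent Bernoulli variables with means
$$
\mathbb E_i[\ell_t(a)\mid \xi_t,\text{past}]=\frac12-\varepsilon\Big(\mathbb I\{a=\xi_t(i)\}-\frac1K\Big).\tag{3}
$$
Let $M_t(i)=\sum_{s\le t}\mathbb I\{A_s=\xi_s(i)\}$ count the learner's agreements with expert $i$. We use two advice rules, each with an associated number $\Lambda$.

- **Uniform advice** ($\Lambda=\log K$). All $\xi_t(j)$ are independent and uniform on $[K]$. With $\xi_t$ as the context and (3) as the candidates, this problem is realizable.
- **Sorted advice** ($\Lambda=1$). Rank the experts by decreasing $M_{t-1}$, breaking ties by index. In that order, assign them the arms $1,\dots,K,1,\dots,K,\dots$. This rule is adaptive, and we use it only to widen the range of our result for $\mathcal R^{\rm ad}$.

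Theorem 3.1 follows from the next statement, which keeps track of constants.

**Theorem 3.2.** *Fix either advice rule. Suppose that $\delta\in(0,1/2]$ and*
$$
2\le h\le\min\left\{\frac{\delta^2T}{6K},\ \log\frac{\delta^2N}{12K\Lambda}\right\}.
$$
*Then there is an $\varepsilon\in(0,1/4]$ such that every learner satisfies, in some environment $\mathbb P_i$,*
$$
R_T\ge\frac{1-\delta}{(1+\delta)^3}\big(1-e^{-\delta^2h/2}\big)\sqrt{\frac{(K-1)Th}{2}}.
$$

**Proof intuition:** To do noticeably better than random guessing, the learner must agree with the hidden expert at least $(1+\delta)T/K$ times. Until it reaches this count, it has collected only about $2\varepsilon^2T(K-1)/K^2$ nats of evidence about that expert, however it chooses its arms.

Uniform advice is a random code with $N$ codewords of length $T$. For large $T$, no sequence of arms agrees this often with more than about $K\log K$ codewords. The learner must therefore place the hidden expert on a list of that size, which takes $\log(N/(K\log K))$ nats. Equating the two quantities determines $\varepsilon$, and the regret is about $\varepsilon T(K-1)/K$. Appendix A proves both theorems.

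## 4 The optimal constant

We now match the constant of Theorem 3.2. The negative entropy has range $\log N$, which is twice the target $\log(N/K)$ when $N=K^2$. The Tsallis-type regularizers of [2, 7] give the right order with a larger constant. We instead use the negative Bose–Einstein entropy with parameter $B>0$:
$$
\Psi(p)=\sum_{i=1}^N\psi(p_i),\qquad\psi(x)=x\log x-\frac{1+Bx}{B}\log(1+Bx).\tag{4}
$$
It satisfies $\psi'(x)=\log\frac{x}{1+Bx}$ and $1/\psi''(x)=x+Bx^2$. Thus it departs from the negative entropy only for weights of order $1/B$ or more.

To obtain the right variance, the loss estimates should be centered near $1/2$. A fixed center, however, produces very large negative estimates on rarely sampled arms. We therefore let the center depend on the sampling probability $q$. For a step-size $\eta>0$, define
$$
G(x)=\log\int_0^1e^{xy}\,dy,\qquad b(q)=\frac{G(\eta)-G(\eta-\eta/q)}{\eta/q},\qquad b(0)=0.\tag{5}
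$$
The function $G$ is convex with $0<G'<1$, and $b(q)$ is the slope of one of its chords. Hence $b$ is nondecreasing and $0<b(q)<1$ for $q>0$. It is continuous on $[0,1]$, because $G(-s)\sim-\log s$ as $s\to\infty$.

**Algorithm 1.** Set $\hat L_0=0$. In each round $t$:

1. Observe the advice and let $C_{t,a}=\{i:\xi_t(i)=a\}$. Write $p(C)=\sum_{i\in C}p_i$.
2. Solve the convex program
$$
p_t=\arg\min_{p\in\Delta_N}\Big\{\langle\hat L_{t-1},p\rangle+\frac{\Psi(p)}\eta+\sum_{a=1}^K\int_0^{p(C_{t,a})}b(x)\,dx\Big\}.
$$
3. Draw $A_t$ from $q_t(a)=p_t(C_{t,a})$ and observe $\ell_t(A_t)$.
4. Set $m_t(i)=b(q_t(\xi_t(i)))$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where
$$
\hat\ell_t(i)=m_t(i)+\frac{\mathbb I\{\xi_t(i)=A_t\}}{q_t(A_t)}\big(\ell_t(A_t)-m_t(i)\big).
$$

The analysis rests on a one-round inequality, proved in Appendix B.

**Lemma 4.1.** *If $B\eta\le1/2$, then in every round*
$$
S_t:=\max_{p\in\Delta_N}\big\{\eta\langle m_t-\hat\ell_t,p-p_t\rangle-D_\Psi(p,p_t)\big\}\le\frac{\eta^2}{8}\cdot\frac{1-q_t(A_t)}{q_t(A_t)}+2B\eta^2.
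$$

**Theorem 4.2.** *Let $H=\log(eN/K)$ and $\Gamma=H+\log(33H)$. Run Algorithm 1 with*
$$
B=\frac{K-1}{16H},\qquad\eta=\sqrt{\frac{8\Gamma}{(1+1/H)(K-1)T}}.
$$
*Then, in every adaptive environment,*
$$
R_T\le\sqrt{\frac{(K-1)T\,(H+\log H+8)}{2}}.
$$

*Proof.* First suppose that $B\eta\le1/2$. Since $\psi'(0+)=-\infty$ and $b$ is bounded, all coordinates of $p_t$ are positive. The gradient of the last term in step 2 at $p_t$ is $m_t$. By optimality, $\hat L_{t-1}+m_t+\nabla\Psi(p_t)/\eta$ is a constant vector. Therefore, for every $p\in\Delta_N$,
$$
\begin{aligned}
\langle\hat L_t,p\rangle+\frac{\Psi(p)}\eta
={}&\langle\hat L_{t-1},p_t\rangle+\frac{\Psi(p_t)}\eta+\langle\hat\ell_t,p_t\rangle\\
&+\langle\hat\ell_t-m_t,p-p_t\rangle+\frac{D_\Psi(p,p_t)}\eta.
\end{aligned}
$$
Let $U_t=\min_{p\in\Delta_N}\{\langle\hat L_t,p\rangle+\Psi(p)/\eta\}$. Minimizing the identity over $p$ gives $U_t\ge U_{t-1}+\langle\hat\ell_t,p_t\rangle-S_t/\eta$. Summing over $t$ and comparing with the vertex $e_i$ yields
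$$
\sum_{t=1}^T\langle\hat\ell_t,p_t-e_i\rangle\le\underbrace{\frac{\Psi(e_i)-\min_{\Delta_N}\Psi}{\eta}}_{\text{Penalty}}+\underbrace{\frac1\eta\sum_{t=1}^TS_t}_{\text{Stability}}.\tag{6}
$$
Given the past, $\xi_t$ and $\ell_t$, the estimate $\hat\ell_t(j)$ has mean $\ell_t(\xi_t(j))$ for every $j$. So the expectation of the left side is the regret against expert $i$.

For the penalty, $\Psi$ is minimized at the uniform distribution. Hence
$$
\begin{aligned}
\Psi(e_i)-\min_{\Delta_N}\Psi
&=\log N-\Big(1+\frac1B\Big)\log(1+B)+\Big(1+\frac NB\Big)\log\Big(1+\frac BN\Big)\\
&\le1+\log\frac{N+B}{1+B}\le1+\log\Big(1+\frac NB\Big)\le\Gamma,
\end{aligned}
$$
where the last step uses $N/B\le32HN/K$.

For the stability, Lemma 4.1 and $\sum_{a:q_t(a)>0}(1-q_t(a))\le K-1$ give
$$
\mathbb E S_t\le\eta^2\Big(\frac{K-1}8+2B\Big)=\frac{\eta^2(K-1)(1+1/H)}8.
$$
Substituting both bounds and the value of $\eta$ into (6),
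$$
R_T\le\frac{\eta(K-1)(1+1/H)T}{4}=\sqrt{\frac{(K-1)T(1+1/H)\Gamma}{2}}.\tag{7}
$$

If instead $B\eta>1/2$, then $\eta(K-1)>8$, and (7) holds because $R_T\le T$. Finally, $\log(33H)/H\le\log33<3.5$ for $H\ge1$, so $(1+1/H)\Gamma\le H+\log H+8$. ∎

**Remark 4.3.** The parameter $B$ lowers the range of the regularizer from $\log N$ to at most $1+\log(1+N/B)$, and raises the stability coefficient from $(K-1)/8$ to $(K-1)/8+2B$. The saving is logarithmic in $B$ while the cost is linear. This is why a value slightly below $K$ achieves $\log(N/K)$ without changing the leading constant.

### 4.1 Exact minimax regret

The two bounds meet asymptotically, whether $K$ is fixed or growing.

**Theorem 4.4.** *Along any sequence of triples $(K,N,T)$ with $N/K\to\infty$ and $T/(K\log(N/K))\to\infty$,*
$$
\mathcal R^{\rm ad}=(1+o(1))\sqrt{\frac{(K-1)\,T\log(N/K)}{2}}.
$$
*If also $\log\log K=o(\log(N/K))$, the same formula holds for $\mathcal R^{\rm obl}$, $\mathcal R^{\rm iid}$ and $\mathcal R^{\rm real}$.*

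*Proof.* The upper bounds follow from Theorem 4.2 and (1).

For the lower bounds, use sorted advice for the first claim and uniform advice for the second. Fix $\delta\in(0,1/2]$ and set $h=\log(\delta^2N/(12K\Lambda))$. In both cases $h=(1+o(1))\log(N/K)\to\infty$, and eventually $h\le\delta^2T/(6K)$. By Theorem 3.2, the ratio of the minimax regret to $\sqrt{(K-1)T\log(N/K)/2}$ has lower limit at least $(1-\delta)/(1+\delta)^3$. Let $\delta\to0$. ∎

For example, let $N=K^\beta$ with $\beta>1$ fixed, $K\to\infty$ and $T\gg K\log K$. All four minimax regrets are then asymptotic to $\sqrt{(\beta-1)KT\log K/2}$. For $K=2$, the formula reduces to the full-information value $\sqrt{T\log N/2}$.

## 5 Conclusion, limitations and future work

We showed that the rate $\sqrt{KT\log(N/K)}$ is already forced by realizable i.i.d. data when $N\ge K(\log K)^{1+\gamma}$. We also found the leading constant when $N/K$ is super-polylogarithmic in $K$ and the horizon is long.

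We have not determined the oblivious or stochastic rate throughout the range $K\le N\le K(\log K)^{1+o(1)}$. There our bounds can differ by a factor $O(\sqrt{\log\log K})$. The loss arises in Lemma A.1, because the learner can choose the most useful of $K$ random groups of experts in each round. Whether this freedom lowers the minimax regret is open. Our upper bound also concerns pseudo-regret with a known horizon, and we leave the anytime and high-probability constants to future work.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.

[3] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

[4] Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. *EWRL*, 2016.

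[5] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv, 2025.

[6] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *J. ACM*, 1997.

[7] N. Cesa-Bianchi, K. Eldowa, E. Esposito, J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv, 2024.

[8] S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.

[9] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. *ICML*, 2014.

[10] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[11] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

[12] J. Zimmert, T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

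[13] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[14] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[15] P. Elias. Error-correcting codes for list decoding. *IEEE Trans. Inf. Theory*, 1991.

[16] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1973.

[17] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

## A Hardness of stochastic advice: proofs

Fix a learner, an advice rule and $\delta\in(0,1/2]$. Let $\mathbb P_0$ be the environment with the same advice rule and independent Bernoulli$(1/2)$ losses. Let $\mathcal F_t$ be generated by the learner's random seed and $(\xi_s,A_s,\ell_s(A_s))_{s\le t}$. Define
$$
m=\frac{(1+\delta)T}{K},\qquad\tau=\frac{\delta^2T}{6K},\qquad E_i=\{M_T(i)\ge m\}.
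$$

### A.1 Few experts can be followed at once

**Lemma A.1.** *For either advice rule,*
$$
\frac1N\sum_{i=1}^N\mathbb P_0(E_i)\le\frac{e^{-\tau}}{\tau}+\frac{6K\Lambda}{\delta^2N}.
$$

*Proof.* Define
$$
W_t(i)=e^{-\tau}\frac{(1+\delta)^{M_t(i)}}{(1+\delta/K)^t},\qquad\Phi_t=\sum_{i=1}^N\log(1+W_t(i)).
$$
Initially $\Phi_0\le Ne^{-\tau}$. On $E_i$, the inequality $(1+\delta)\log(1+\delta)-\delta\ge\delta^2/3$ gives
$$
\log W_T(i)\ge-\tau+\frac TK\big((1+\delta)\log(1+\delta)-\delta\big)\ge\tau.
$$
Hence $\sum_i\mathbb I\{E_i\}\le\Phi_T/\tau$. Since $T/\tau=6K/\delta^2$, it suffices to show that $\mathbb E_0[\Phi_t-\Phi_{t-1}]\le\Lambda$ for each $t$.

Put $w_i=W_{t-1}(i)/(1+W_{t-1}(i))\in(0,1)$ and
$$
X_a=\prod_{i=1}^N\left(1+\frac{\delta w_i}{1+\delta/K}\Big(\mathbb I\{\xi_t(i)=a\}-\frac1K\Big)\right).
$$
Every factor is positive, and $\Phi_t-\Phi_{t-1}=\log X_{A_t}$.

*Uniform advice.* Given $\mathcal F_{t-1}$, the factors of $X_a$ are independent with mean one, for each fixed $a$. By Jensen's inequality,
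$$
\mathbb E_0\log X_{A_t}\le\log\mathbb E_0\sum_{a=1}^KX_a=\log K.
$$

*Sorted advice.* The ranking orders the $w_i$ from largest to smallest. The first expert assigned to arm $a$ has weight at most $1$. Each later one has weight at most the average of the $K$ experts ranked immediately before it, and these blocks are disjoint. Thus
$$
\sum_{i:\xi_t(i)=a}w_i\le1+\frac1K\sum_{i=1}^Nw_i.
$$
Using $\log(1+x)\le x$, we get $\log X_a\le\delta\le1$ for every $a$. ∎

### A.2 Proof of Theorem 3.2

The assumptions give $\tau\ge h\ge2$ and $6K\Lambda/(\delta^2N)\le e^{-h}/2$. By Lemma A.1,
$$
\frac1N\sum_{i=1}^N\mathbb P_0(E_i)\le e^{-h}.\tag{8}
$$
Set $r=1+\delta$ and
$$
\varepsilon=\frac{K}{r^3}\sqrt{\frac{h}{2(K-1)T}}.
$$
Then $\varepsilon^2\le Kh/T\le\delta^2/6$. In particular, $\varepsilon\le1/4$ and $(1-4\varepsilon^2)^{-1}\le r$.

**Step 1: the stopped likelihood ratio.** Fix $i$, and write
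$$
g_t=\varepsilon\Big(\mathbb I\{A_t=\xi_t(i)\}-\frac1K\Big),\qquad y_t=1-2\ell_t(A_t).
$$
The learner and the advice rule are the same under $\mathbb P_i$ and $\mathbb P_0$. So the density of $\mathbb P_i$ with respect to $\mathbb P_0$ on $\mathcal F_t$ is
$$
Q_t^i=\prod_{s\le t}(1+2g_sy_s).
$$
Let $\sigma_i$ be the first $t$ with $M_t(i)\ge m$, or $T$ if there is none. Then $E_i\in\mathcal F_{\sigma_i}$, so
$$
\mathbb P_i(E_i)=\mathbb E_0\big[Q^i_{\sigma_i}\mathbb I\{E_i\}\big].\tag{9}
$$
Since $\tau\ge2$ implies $\delta T/K\ge1$, we have $M_{\sigma_i}(i)\le m+1\le r^2T/K$. Therefore, on every sample path,
$$
\sum_{t\le\sigma_i}g_t^2=\varepsilon^2\Big[\Big(1-\frac2K\Big)M_{\sigma_i}(i)+\frac{\sigma_i}{K^2}\Big]\le r^2\varepsilon^2\frac{T(K-1)}{K^2}=\frac{h}{2r^4}.\tag{10}
$$

**Step 2: a moment bound.** For $1<r\le2$ and $k\ge2$, we have $|\binom rk|\le\binom r2$. Expanding in a binomial series gives, for $|x|<1$,
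$$
\frac{(1+x)^r+(1-x)^r}{2}\le1+\binom r2\frac{x^2}{1-x^2}.
$$
Under $\mathbb P_0$, the sign $y_t$ is uniform given $\mathcal F_{t-1}$, $\xi_t$ and $A_t$. Taking $x=2g_t$ and using $|g_t|\le\varepsilon$,
$$
\mathbb E_0\big[(1+2g_ty_t)^r\mid\mathcal F_{t-1},\xi_t,A_t\big]\le\exp(2\delta r^2g_t^2).
$$
Hence $(Q_t^i)^r\exp(-2\delta r^2\sum_{s\le t}g_s^2)$ is a supermartingale. Optional stopping and (10) give
$$
\mathbb E_0\big[(Q^i_{\sigma_i})^r\big]\le e^{\delta h/r^2}.\tag{11}
$$

**Step 3: change of measure.** Average (9) over $i$ and apply Hölder's inequality with exponents $r$ and $r/\delta$. By (8) and (11),
$$
\frac1N\sum_{i=1}^N\mathbb P_i(E_i)\le e^{\delta h/r^3}e^{-\delta h/r}=\exp\Big(-\frac{\delta^2(2+\delta)}{(1+\delta)^3}h\Big)\le e^{-\delta^2h/2}.
$$
Choose $i$ with $\mathbb P_i(E_i)\le e^{-\delta^2h/2}$. By (3), each disagreement with expert $i$ costs $\varepsilon$ in expectation under $\mathbb P_i$. Thus
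$$
R_T\ge\varepsilon\,\mathbb E_i[T-M_T(i)]\ge\varepsilon(T-m)\big(1-e^{-\delta^2h/2}\big).
$$
Finally, $T-m=T(K-1-\delta)/K\ge(1-\delta)T(K-1)/K$. Substituting the value of $\varepsilon$ proves the theorem. ∎

### A.3 Proof of Theorem 3.1

Let $x=N/(K\log K)$ and $h=\min\{T/(24K),\log(x/48)\}$.

If $h\ge2$, apply Theorem 3.2 with uniform advice and $\delta=1/2$. This gives $\mathcal R^{\rm real}=\Omega(\sqrt{KTh})$. Since $x\ge48e^2$, we have $\log(x/48)=\Omega(\log(2+x))$, and the claim follows.

If $h<2$, then $T<48K$ or $x<48e^2$. In either case
$$
\min\{T,\sqrt{KT\log(2+x)}\}=O(\min\{T,\sqrt{KT}\}),
$$
and the claim follows from (2). ∎

## B The optimal constant: proof of Lemma 4.1

Fix a round, and write $C=C_{t,A_t}$, $q=q_t(A_t)$ and $u=\eta/q$. The vector $\eta(m_t-\hat\ell_t)$ is zero outside $C$. On $C$ it equals
$$
v=u\big(b(q)-\ell_t(A_t)\big).
$$
If $q=1$, this vector is constant and $S_t=0$. So assume $q<1$.

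Set $v_0=ub(q)$ and $v_1=v_0-u$. Then $v_1<0<v_0$ and $v\in[v_1,v_0]$. Define
$$
Z(x)=1-q+qe^x,\qquad\pi(x)=\frac{qe^x}{Z(x)},\qquad F(x)=\log Z(x)-qx.
$$

**Step 1: the two extreme losses are balanced.** We have $e^{G(x)}=(e^x-1)/x$ and $(u-\eta)/\eta=(1-q)/q$. Definition (5) therefore gives
$$
e^{v_0}=\frac{(1-q)(e^\eta-1)}{q(1-e^{\eta-u})}.
$$
Rearranging, $Z(v_0)=e^\eta Z(v_1)$. Since $q(v_0-v_1)=\eta$, it follows that $F(v_0)=F(v_1)$.

The function $\pi$ is increasing, with $\pi(0)=q$ and $1-\pi(x)=(1-q)/Z(x)$. Hence
$$
|\pi(v)-q|\le\pi(v_0)-\pi(v_1)=(1-\pi(v_1))(1-e^{-\eta})\le\eta.\tag{12}
$$

**Step 2: bounding $F$.** Since $\pi(v_1)<q<\pi(v_0)$, there is a random variable $Y\in\{0,1\}$ with $\mathbb E\,\pi(v_Y)=q$. Given $Y$, let $X$ be Bernoulli with mean $\pi(v_Y)$. Put
$$
d=\mathbb E[Y\mid X=0]-\mathbb E[Y\mid X=1].
$$
The Bernoulli relative entropy satisfies $\mathrm{kl}(\pi(x),q)=x\pi(x)-\log Z(x)$, so
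$$
F(x)=x(\pi(x)-q)-\mathrm{kl}(\pi(x),q).
$$
Evaluate this at $v_Y=v_0-uY$ and take expectations. Writing $I(X;Y)$ for the mutual information,
$$
F(v_0)=\mathbb EF(v_Y)=-u\operatorname{Cov}(X,Y)-I(X;Y)=uq(1-q)d-I(X;Y).
$$
Pinsker's inequality gives $I(X;Y)\ge2\operatorname{Var}(\mathbb E[Y\mid X])=2q(1-q)d^2$. Since $F$ is convex and $F(v_0)=F(v_1)$,
$$
F(v)\le F(v_0)\le q(1-q)(ud-2d^2)\le\frac{q(1-q)u^2}{8}=\frac{\eta^2(1-q)}{8q}.\tag{13}
$$

**Step 3: the effect of $B$.** Let $\theta_i=v\,\mathbb I\{i\in C\}-\log Z(v)$ and $z_i=p_{t,i}(e^{\theta_i}-1)$. The $z_i$ with $i\in C$ share a sign and sum to $\pi(v)-q$. The others share a sign and sum to $q-\pi(v)$. By (12),
$$
\sum_iz_i=0,\qquad|z_i|\le\eta,\qquad\sum_iz_i^2\le2\eta^2.\tag{14}
$$

The convex conjugate of $\psi$ on $[0,\infty)$ is $\psi^*(y)=-B^{-1}\log(1-Be^y)$, for $Be^y<1$. Since $Bz_i\le1/2$,
$$
\begin{aligned}
\sup_{x\ge0}\big\{\theta_i(x-p_{t,i})-D_\psi(x,p_{t,i})\big\}
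&=\psi^*\big(\psi'(p_{t,i})+\theta_i\big)-\psi^*\big(\psi'(p_{t,i})\big)-p_{t,i}\theta_i\\
&=-\frac1B\log(1-Bz_i)-p_{t,i}\theta_i\\
&\le z_i+Bz_i^2-p_{t,i}\theta_i.
\end{aligned}
$$
The last step uses $-\log(1-s)\le s+s^2$ for $s\le1/2$.

The vectors $\theta$ and $\eta(m_t-\hat\ell_t)$ differ by a constant, so they have the same inner product with $p-p_t$ for every $p\in\Delta_N$. Also, $-\sum_ip_{t,i}\theta_i=F(v)$. Summing the last display over $i$ and applying (13) and (14) gives
$$
S_t\le F(v)+2B\eta^2\le\frac{\eta^2}{8}\cdot\frac{1-q}{q}+2B\eta^2.\qquad∎
$$
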